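\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sph}{\mathbb S}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\vv}{\mathbf v}
\newcommand{\w}{\mathbf w}
\newcommand{\e}{\mathbf e}
\newcommand{\SO}{\operatorname{SO}}

\begin{document}
\title[the exceptional set for nondegeneracy]{The exceptional set for nondegeneracy of eigenvectors and singular vector tuples of tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

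\begin{abstract}
The singular vector tuples, Z-eigenvectors and eigenvectors of a generic tensor are known to be nondegenerate. This article determines which tensors the word ``generic'' has to exclude. For order at least three and dimensions at least two, we prove the following. (i) In every partially symmetric format, the Zariski closure of the real tensors with a degenerate real singular vector tuple is an irreducible hypersurface of explicit degree, together with the dual of the Segre--Veronese variety when that dual is not a hypersurface. The complex exceptional set is also determined. (ii) Among all complex cubical tensors, those with a degenerate eigenvector form an irreducible variety of codimension two and explicit degree. (iii) After a Gaussian perturbation of size $\sigma$ of any real tensor, the Hessian at a global maximizer has an eigenvalue in $[-\epsilon,\epsilon]$ with probability at most $(\epsilon/\sigma)^2$ times a polynomial in the order and the dimensions.
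\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
Singular vector tuples and Z-eigenvectors, introduced by Lim \cite{L-05} and Qi \cite{Q-05}, are the critical points of a tensor on a product of spheres. The speed at which an algorithm approaches such a point is governed by the Hessian there. Hu and Li \cite{HL-18} proved that these Hessians are nonsingular for the singular vector tuples of almost all tensors, and deduced linear convergence of the higher order power method. Hu \cite{H-21} then showed that singular vector tuples, Z-eigenvectors and eigenvectors are all nondegenerate outside some proper algebraic subset of the tensor space. That subset is not identified in \cite{H-21}, where its characterization is mentioned as a further goal, and no bound on the Hessian is given.

We identify the smallest possible subset. Throughout, the order is at least three and the dimensions are at least two. For real tensors the answer is:
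\begin{equation*}
\begin{array}{c}
\textbf{Up to codimension two, the exceptional set is one irreducible hypersurface,}\\
\textbf{and its degree is given by a closed formula.}
\end{array}
\end{equation*}
We work with partially symmetric tensors, which include both ordinary and symmetric tensors. In detail, the results are these.
\begin{enumerate}
\item[(i)] The Zariski closure of the real tensors with a degenerate real singular vector tuple is an irreducible hypersurface $\Sigma$. In the formats that have no hyperdeterminant, the dual of the Segre--Veronese variety has to be added. The complex tensors with a degenerate complex tuple form the union of $\Sigma$ and an explicit list of dual varieties (Theorem~\ref{thm:main}).
\item[(ii)] The degree of $\Sigma$ is a coefficient of an explicit rational function (Theorem~\ref{thm:degree}). It is $36$ for $2\times2\times2$ tensors and $648$ for $3\times3\times3$ tensors.
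\item[(iii)] Perturb any real tensor by Gaussian noise of size $\sigma$. The probability that some singular vector tuple has a Hessian eigenvalue in $[-\epsilon,\epsilon]$ is $O((\epsilon/\sigma)^2)$, and the exponent $2$ is exact. For global maximizers the constant is polynomial in the order and the dimensions (Theorem~\ref{thm:quant}).
\item[(iv)] For eigenvectors of general complex tensors, the exceptional set is irreducible of codimension two, and we find its degree (Theorem~\ref{thm:eigen}).
\end{enumerate}
Each of the three genericity statements of \cite{H-21} is thus replaced by an optimal one. We do not revisit the results of \cite{H-21} on orthogonally decomposable tensors.

Friedland and Ottaviani \cite{FO-14} counted the singular vector tuples of a generic tensor and showed that they are simple; we use their vector bundle. The closest predecessor of (i) and (ii) is due to Abo, Seigal and Sturmfels \cite{ASS-17}. They proved that the nonsymmetric cubical tensors with a multiple E-eigenvector form an irreducible hypersurface, the eigendiscriminant, and computed its degree. Abo \cite{A-20} and Abo, Lazarsfeld and Smith \cite{ALS-22} expressed degrees of discriminants of vector bundles by Chern classes, and our degree computation begins with the same ramification formula. Those results require global generation. This fails for the sections defined by tensors as soon as there are two groups of variables. The discriminant can then be reducible, and the Chern number can exceed $\deg\Sigma$. The main work here is to find all its hypersurface components and their multiplicities.

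The extra components are among the dual varieties that occur in Sodomaco's formula for the product of the singular values of a binary tensor \cite{S-21}. They are among those whose exponent in that formula is zero. The hypersurface $\Sigma$ can also be viewed as the focal locus of the variety of rank one tensors, cf.\ \cite[Section~7]{DHOST-16}. The degree formulas for focal loci in \cite{CT-00} assume a general position with respect to the isotropic quadric, which this variety does not have. Finally, Kozhasov, Mourrain and Parusi\'nski \cite{KMP-26} study the codimension two variety of forms with a degenerate singular point, which corresponds to a degenerate eigenvector with eigenvalue zero. Its duality with the tangential variety is parallel to a step in Proposition~\ref{prop:sigma}.

Section~\ref{sec:prelim} fixes notation and recalls facts on dual varieties. Section~\ref{sec:singular} proves (i)--(iii), and Section~\ref{sec:z} specializes to Z-eigenvectors. Eigenvectors are treated in Section~\ref{sec:eigen}, and Section~\ref{sec:final} closes with some remaining questions.

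\section{Preliminaries}\label{sec:prelim}
A \textit{format} consists of integers $n_1,\dots,n_p\geq2$ and $d_1,\dots,d_p\geq1$ with $k:=d_1+\dots+d_p\geq3$. Put $m_i:=n_i-1$ and $m:=\sum_im_i$. An index $i$ is \textit{linear} if $d_i=1$. Let
\[
V_\R:=\operatorname{S}(\otimes^{d_1}\R^{n_1})\otimes\dots\otimes\operatorname{S}(\otimes^{d_p}\R^{n_p})
\]
be the space of partially symmetric tensors, with the Hilbert--Schmidt inner product. Let $V$ be its complexification and $N:=\dim V$. Ordinary tensors are the case $d_1=\dots=d_p=1$, and symmetric tensors are the case $p=1$. Both $\langle\cdot,\cdot\rangle$ and the dot product of vectors are extended to complex arguments \textit{bilinearly}. For $\x=(\x_1,\dots,\x_p)$ set
\[
\tau(\x):=\x_1^{\otimes d_1}\otimes\dots\otimes\x_p^{\otimes d_p},\qquad f_\A(\x):=\langle\A,\tau(\x)\rangle .
\]
We write $\Sph:=\Sph^{n_1-1}\times\dots\times\Sph^{n_p-1}$ for the product of the real unit spheres, and $X:=\PP^{m_1}\times\dots\times\PP^{m_p}$ for the product of the complex projective spaces. The map $\A\mapsto f_\A$ identifies $V$ with the space of sections of the very ample line bundle $L:=\mathcal O(d_1,\dots,d_p)$ on $X$. In particular, the $1$-jet of $f_\A$ at a point can be prescribed freely. Let $h_i$ be the hyperplane class of the $i$th factor, and put
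\[
h:=\sum_id_ih_i,\qquad \omega_i:=1+h-2h_i .
\]
The integral $\int_X$ of a power series in the $h_i$ is its coefficient of $h_1^{m_1}\cdots h_p^{m_p}$.

The projection $V\times X\to V$ is denoted by $\pi$. The subvarieties of $V$ and $V\times X$ below are invariant under scaling of the tensor. Their dimensions are affine dimensions, and their degrees are taken after passing to $\PP(V)$.

A vector is \textit{isotropic} if its dot product with itself is zero. For $I\subseteq\{1,\dots,p\}$ let $d_I:=\sum_{i\in I}d_i$ and
\[
X_I:=\{\x\in X\mid \x_i\cdot\x_i=0\text{ for all }i\in I\}.
\]
This is a smooth product of quadrics and projective spaces, of dimension $m-|I|$. It is disconnected if $n_i=2$ for some $i\in I$. Let
\[
C_I:=\{(\A,\x)\in V\times X_I\mid f_\A|_{X_I}\text{ and its differential vanish at }\x\},\qquad X_I^\vee:=\pi(C_I).
\]
Then $C_I$ is a vector bundle over $X_I$, of pure dimension $N-1$, and $X_I^\vee$ is the \textit{dual variety} of $X_I$. We call $I$ \textit{defective} if
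\[
2m_j>m-|I|\quad\text{for some linear index }j\notin I .
\]
For ordinary tensors, $\emptyset$ is defective exactly when some $n_j-1$ exceeds $\sum_{i\neq j}(n_i-1)$, that is, when there is no hyperdeterminant. The following facts are classical.

\begin{lemma}[Dual Varieties]\label{lem:dual}
Let $I\subseteq\{1,\dots,p\}$.
\begin{enumerate}
\item[(a)] Every tangent vector $(\A',\x')$ of $C_I$ at $(\A,\x)$ satisfies $\langle\A',\tau(\x)\rangle=0$.
\item[(b)] If $I$ is not defective, then $X_I^\vee$ is a hypersurface, and the Hessian of $f_\A|_{X_I}$ at $\x$ is nonsingular for general $(\A,\x)$ in each component of $C_I$. If $I$ is defective, then $X_I^\vee$ has codimension at least two, and this Hessian is singular on all of $C_I$.
\item[(c)] The degree of the divisor $\pi_*[C_I]$, which is zero if $I$ is defective, equals
\[
\delta_I:=\int_X(1+h)^{1-p}\prod_{j=1}^p(1+h-h_j)^{n_j}\prod_{i\in I}\frac{2h_i}{\omega_i}.
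\]
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating the equations of $C_I$ gives (a). It also shows that the kernel of $d(\pi|_{C_I})$ is the kernel of the Hessian. Hence a component of $C_I$ maps onto a hypersurface if and only if the Hessian is generically nonsingular on it.

The product theorem of Weyman and Zelevinsky \cite[Chapter~1, Section~5]{GKZ-94} says that the dual of a Segre product $Y_1\times\dots\times Y_r$ is a hypersurface if and only if
\[
\dim Y_j+\operatorname{codim}Y_j^\vee-1\leq\sum_l\dim Y_l\quad\text{for all }j.
\]
For a linearly embedded $\PP^{m_j}$ the left side is $2m_j$. The other positive dimensional factors of a component of $X_I$ are smooth quadrics, or Veronese embeddings of quadrics and projective spaces, and their duals are hypersurfaces. This proves (b).

The projectivization of $C_I$ is the zero scheme of a regular section of $J^1(L|_{X_I})\boxtimes\mathcal O(1)$, where $J^1$ is the bundle of $1$-jets. So the degree in (c) is $\int_{X_I}c_{m-|I|}(J^1(L|_{X_I}))$. The Euler sequence gives $c(\Omega_X\otimes L)=(1+h)^{-p}\prod_j(1+h-h_j)^{n_j}$. The conormal bundle of $X_I$ twisted by $L$ has Chern class $\prod_{i\in I}\omega_i$, and $[X_I]=\prod_{i\in I}2h_i$. Since $c(J^1(L|_{X_I}))=(1+h)\,c(\Omega_{X_I}\otimes L)$, the formula follows.
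\end{proof}

\section{Singular Vector Tuples}\label{sec:singular}
We begin with the real and the complex notions.

\begin{definition}[Real Tuples]
A singular vector tuple of $\A\in V_\R$ is a critical point of $f_\A$ on $\Sph$. It is degenerate if the Riemannian Hessian there is singular. The set of all $\A\in V_\R$ with a degenerate singular vector tuple is denoted by $D_\R$.
\end{definition}

Following \cite{FO-14}, let $\mathcal O_i(1)$ be the hyperplane bundle of the $i$th factor of $X$, and put
\[
E:=\bigoplus_{i=1}^p\big(\C^{n_i}/\mathcal O_i(-1)\big)\otimes L\otimes\mathcal O_i(-1),\qquad c(E)=\prod_{i=1}^p\frac{(1+h-h_i)^{n_i}}{\omega_i}.
\]
This bundle has rank $m$. A tensor $\A\in V$ defines its section $s_\A(\x):=(\nabla_{\x_i}f_\A(\x)\bmod\x_i)_{i=1}^p$.

\begin{definition}[Complex Tuples]
A complex singular vector tuple of $\A\in V$ is a zero $\x\in X$ of $s_\A$. It is degenerate if the derivative $ds_\A:T_\x X\to E_\x$ is singular. The set of all $\A\in V$ with a degenerate complex singular vector tuple is denoted by $D_\C$.
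\end{definition}

A tensor outside $D_\C$ has exactly $\nu:=\int_Xc_m(E)$ complex tuples. This is the Friedland--Ottaviani number.

Fix a point of $X$, and let $I$ be the set of indices at which it is isotropic. Near this point choose holomorphic representatives $\x_i\in\C^{n_i}$ on each factor, with $\x_i\cdot\x_i=1$ for $i\notin I$. For $i\in I$ the function $u_i:=\x_i\cdot\x_i$ has nonzero differential. Complete the $u_i$, factor by factor, to local coordinates $(u,z)$ centered at the point. Let $g=g_\A(u,z)$ be the value of $f_\A$ on the chosen representatives.

\begin{lemma}[Local Equations]\label{lem:local}
In a suitable local frame of $E$, independent of $\A$, the components of $s_\A$ are
\begin{equation}\label{eq:local}
s_i:=u_i\,g_{u_i}-\frac{d_i}{2}\,g\quad(i\in I)\qquad\text{and}\qquad g_z .
\end{equation}
\end{lemma}

\begin{proof}
The dot product makes $\C^{n_i}/\C\x_i$ dual to $\x_i^\perp$. Since $\x_i\cdot\x_i$ does not depend on $z$, the derivatives of $\x_i$ with respect to the $z$-coordinates of the $i$th factor lie in $\x_i^\perp$. For $i\notin I$ they form a basis of it. For $i\in I$, the vector $u_i\,\partial\x_i/\partial u_i-\x_i/2$ also lies in $\x_i^\perp$ and completes them to a basis. Pair these vectors with $\nabla_{\x_i}f_\A$ and use Euler's identity.
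\end{proof}

For $I=\emptyset$ the lemma says that $s_\A$ is the gradient of $g$. So the two notions of degeneracy agree at real points of a real tensor.

Let $Z\subset V\times X$ be the scheme defined by $s_\A(\x)=0$. Let $X^\circ\subset X$ be the set of points with no isotropic factor, and let $Z^\circ$ be the part of $Z$ over $X^\circ$.

\begin{lemma}[The Incidence Variety]\label{lem:Z}
The scheme $Z$ is reduced and irreducible of dimension $N$. It contains every $C_I$, and $Z\setminus Z^\circ=\bigcup_{I\neq\emptyset}C_I$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:local}, $Z^\circ$ is a vector bundle of rank $N-m$ over $X^\circ$, and it contains a dense part of $C_\emptyset$. At a point whose set of isotropic indices is $I\neq\emptyset$, the equations \eqref{eq:local} reduce to $g=0$ and $g_z=0$. So the part of $Z$ over such points is dense and open in $C_I$, and it has dimension $N-1$. Since $Z$ is locally defined by $m$ equations, all its components have dimension at least $N$. Thus $Z$ is an irreducible local complete intersection. It is generically smooth, hence reduced.
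\end{proof}

The determinant $J:=\det ds_\A$ is a section of a line bundle on $Z$. Let $R\subset Z$ be its zero scheme, so that $D_\C=\pi(R)$. We find the components of $R$ first over $X^\circ$ and then over its complement.

\subsection{The Non-Isotropic Case}\label{sec:noniso}
The connected group $\SO:=\prod_i\SO(n_i,\C)$ preserves $Z$ and $R$, and acts transitively on $X^\circ$. It therefore suffices to work at the point $\e$ all of whose factors are $(1,0,\dots,0)$. Use the representatives $\x_i=(1,\y_i)/\sqrt{1+\y_i\cdot\y_i}$, with $\y=(\y_1,\dots,\y_p)\in\C^m$. The function $f_\A((1,\y_1),\dots,(1,\y_p))$ is an arbitrary polynomial of degree at most $d_i$ in each $\y_i$, and $(\A,\e)\in Z$ means that it has no linear term. Write it then as $\lambda+\frac12\y^{\mathsf T}B\y+c(\y)+\cdots$, where $c$ is cubic. We obtain
\begin{equation}\label{eq:taylor}
g_\A(\y)=\lambda+\tfrac12\,\y^{\mathsf T}(B-\lambda\Delta)\y+c(\y)+O(\|\y\|^4),\qquad \Delta:=\operatorname{diag}(d_1I_{m_1},\dots,d_pI_{m_p}).
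\end{equation}
The matrix $B$ ranges over the space $\mathcal B$ of symmetric $m\times m$ matrices whose $i$th diagonal block is zero for every linear $i$. The data $\lambda$, $B$, $c$ are independent coordinates on the fiber of $Z$ over $\e$.

\begin{lemma}[The Hessian Determinant]\label{lem:pencil}
Let $P(\lambda,B):=\det(B-\lambda\Delta)$. The hypersurface $Y_0:=\{P=0\}$ in $(\C\setminus\{0\})\times\mathcal B$ is irreducible, and its real points are Zariski dense in it. At a general point of $Y_0$ we have $dP\neq0$, and $\ker(B-\lambda\Delta)$ is spanned by a vector $\vv$ with $\vv_i\neq0$ for all $i$.
\end{lemma}

\begin{proof}
Let $b:=\dim\mathcal B$ and
\[
Y:=\{(\lambda,B,[\vv])\in(\C\setminus\{0\})\times\mathcal B\times\PP^{m-1}\mid B\vv=\lambda\Delta\vv\}.
\]
Every component of $Y$ has dimension at least $b$. The support of $\vv$ is the set of $i$ with $\vv_i\neq0$. Call $\vv$ \textit{good} if $B\mapsto B\vv$ maps $\mathcal B$ onto $\C^m$.

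A vector $\w$ annihilates $\mathcal B\vv$ exactly when $\w_i\vv_j^{\mathsf T}+\vv_i\w_j^{\mathsf T}=0$ for all $i\neq j$, and also for $i=j$ when $i$ is not linear. These equations force $\w_j=0$ outside the support. If the support contains an index $i$ that is not linear, they give $\w_i=0$ and then $\w=0$. If the support consists of at least two linear indices, they give $\w_i=\kappa_i\vv_i$ with $\kappa_i+\kappa_j=0$ for distinct $i,j$ in the support. Hence $\vv$ is good unless its support consists of one or two linear indices. In the case of two, $\mathcal B\vv$ has dimension $m-1$. Since $k\geq3$, every vector of full support is good.

The part of $Y$ over good $\vv$ is a nonempty open subset of a vector bundle of rank $1+b-m$ over an open subset of $\PP^{m-1}$. It is irreducible of dimension $b$. The bundle is defined over $\R$, so its real points are Zariski dense.

If the support is one linear index $i$, then $(B\vv)_i=0\neq\lambda\vv_i$, and there is no point of $Y$. Suppose the support consists of two linear indices $i,j$. At a point of $Y$ we have
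\[
\lambda\,\vv_i\cdot\vv_i=\vv_i^{\mathsf T}B_{ij}\vv_j=\lambda\,\vv_j\cdot\vv_j .
\]
There is a third index because $k\geq3$. So $[\vv]$ lies in a set of dimension at most $m_i+m_j-2\leq m-3$, and this part of $Y$ has dimension at most $(m-3)+1+(b-m+1)=b-1$. It contains no component of $Y$.

Thus $Y$ is irreducible of dimension $b$, with dense real points. Its image $Y_0$ is therefore irreducible with dense real points. As $Y_0$ also has dimension $b$, the general kernel is a line $\C\vv$, and $\vv$ has full support. At such a point, the derivative of $P$ in the direction $B'\in\mathcal B$ is a nonzero multiple of $\vv^{\mathsf T}B'\vv$. This is nonzero for some $B'$ because $\vv$ is good.
\end{proof}

Define
\[
R_*:=\text{the closure of }\{(\A,\x)\in R\cap Z^\circ\mid f_\A(\x)\neq0\},\qquad\Sigma:=\pi(R_*).
\]
A degenerate tuple in $X^\circ$ is a \textit{fold} if, in the notation of \eqref{eq:taylor}, the kernel of the Hessian is a line $\C\vv$ and $c(\vv)\neq0$.

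\begin{proposition}[The Main Component]\label{prop:sigma}
\begin{enumerate}
\item[(a)] $R_*$ is irreducible of dimension $N-1$ and has multiplicity one in $R$. The components of $R$ that meet $Z^\circ$ are $R_*$ and, exactly when $\emptyset$ is defective, $C_\emptyset$. Real points are Zariski dense in both.
\item[(b)] $\Sigma$ is an irreducible hypersurface. A general $\A\in\Sigma$ has exactly one preimage in $R_*$, and this preimage is a fold.
\item[(c)] $\Sigma$ is not contained in any $X_I^\vee$.
\end{enumerate}
\end{proposition}

\begin{proof}
Local sections of the orbit map $\SO\to X^\circ$ trivialize the pair $(Z^\circ,R\cap Z^\circ)$. In the fiber over $\e$, the equation of $R$ is $P=0$. By Lemma~\ref{lem:pencil}, its part with $\lambda\neq0$ is irreducible and generically reduced. Its sweep by the connected group $\SO$ is then irreducible too. The only other possible component of $\{P=0\}$ is $\{\lambda=0\}$, the fiber of $C_\emptyset$. It occurs if and only if $\det B$ vanishes identically on $\mathcal B$, which by Lemma~\ref{lem:dual}(b) means that $\emptyset$ is defective. Real points are dense in these fibers and in $\SO$. This proves (a).

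Let $\vv$ have full support. Since $k\geq3$, some cubic monomial of degree at most $d_i$ in each $\y_i$ is nonzero at $\vv$. As $c$ is independent of $(\lambda,B)$, there is a dense open subset $R_1\subset R_*$ consisting of folds with $\lambda\neq0$ whose kernel vector has full support.

Take $(\A_0,\x)\in R_1$, and assume without loss of generality that $\x=\e$. Choose linear coordinates $(t,w)$ for $\y$ with $\partial/\partial t=\vv$. The matrix $g_{ww}$ is invertible, so we can solve $g_w=0$ for $w=w(\A,t)$. Put $\varphi(\A,t):=g_\A(t,w(\A,t))$. Locally, $Z$ is given by $\varphi_t=0$, and $R$ by $\varphi_t=\varphi_{tt}=0$. We have $w(\A_0,t)=O(t^2)$, and hence
\[
\varphi(\A_0,t)=\lambda+c(\vv)t^3+O(t^4).
\]
So $\varphi_{tt}=0$ can be solved for $t=t(\A)$. Since $g_w=0$ along $w(\A,t)$, the derivative of $\varphi$ in a direction $\A'\in V$ is $g_{\A'}(t,w(\A,t))$. The derivative of $\varphi_t$ at $(\A_0,0)$ in this direction is therefore $\langle\A',\theta\rangle$, where
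\begin{equation}\label{eq:theta}
\theta:=D\tau(\x)\vv=\sum_{l=1}^k\mathbf a_1\otimes\dots\otimes\mathbf a_{l-1}\otimes\mathbf b_l\otimes\mathbf a_{l+1}\otimes\dots\otimes\mathbf a_k\neq0 .
\end{equation}
Here $\mathbf a_1,\dots,\mathbf a_k$ lists each $\x_i$ exactly $d_i$ times, and $\mathbf b_1,\dots,\mathbf b_k$ lists the vectors $\vv_i\in\x_i^\perp$ in the same way. Thus $\pi$ maps the germ of $R_*$ isomorphically onto the smooth hypersurface germ $\{\varphi_t(\A,t(\A))=0\}$, whose tangent hyperplane is $\theta^\perp$. In particular $\Sigma$ is a hypersurface. It is closed because $\pi$ is proper, and irreducible by (a).

We claim that the line $\C\theta$ determines the point $\x\in X$. For each $l$, the vectors $\mathbf a_l$ and $\mathbf b_l$ are linearly independent. Contract the $l$th slot of $\theta$ with a covector $\xi$. If $\xi(\mathbf a_l)=0$, the result has rank at most one. If $\xi(\mathbf a_l)\neq0$, keep two of the $k-1\geq2$ remaining slots, and contract each of the others with a covector that is $1$ on its $\mathbf a$ and $0$ on its $\mathbf b$. In the bases $(\mathbf a,\mathbf b)$ of the two kept slots, this leaves the matrix
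\[
\begin{bmatrix}\xi(\mathbf b_l)&\xi(\mathbf a_l)\\ \xi(\mathbf a_l)&0\end{bmatrix},
\]
which has rank two. So $\theta$ determines the annihilator of each $\mathbf a_l$, which proves the claim. The argument also shows that $\theta$ does not have rank one.

Now $\dim(R_*\setminus R_1)\leq N-2$. Hence a general $\A\in\Sigma$ is a smooth point of $\Sigma$ all of whose preimages in $R_*$ lie in $R_1$. Each preimage satisfies $\theta^\perp=T_\A\Sigma$. By the claim there is only one, and (b) follows.

If $\Sigma$ were contained in $X_I^\vee$, it would be the image of a component of $C_I$. By Lemma~\ref{lem:dual}(a), its general tangent hyperplane would then be orthogonal to a tensor of rank one. This contradicts $T_\A\Sigma=\theta^\perp$, and (c) is proved.
\end{proof}

\subsection{The Isotropic Case}\label{sec:iso}
By Lemma~\ref{lem:Z}, the remaining components of $R$ are components of the sets $C_I$ with $I\neq\emptyset$.

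\begin{proposition}[Isotropic Components]\label{prop:iso}
Let $I\neq\emptyset$. A component of $C_I$ lies in $R$ if and only if $I$ is defective or $d_I=2$. If $d_I=2$ and $I$ is not defective, it has multiplicity one in $R$.
\end{proposition}

\begin{proof}
Take a general point $(\A,\x^0)$ of the component, and use the coordinates of Lemma~\ref{lem:local} at $\x^0$. There $u=0$, $g=0$ and $g_z=0$. Moreover $g_{u_i}\neq0$ for all $i\in I$, because $1$-jets can be prescribed freely. From \eqref{eq:local}, at this point,
\[
\frac{\partial s_i}{\partial z}=0,\qquad\frac{\partial s_i}{\partial u_j}=\Big(\delta_{ij}-\frac{d_i}2\Big)g_{u_j}.
\]
So the Jacobian matrix is block triangular, and
\[
J=\Big(1-\frac{d_I}2\Big)\cdot\prod_{i\in I}g_{u_i}\cdot\det g_{zz}.
\]
The matrix $g_{zz}$ is the Hessian of $f_\A|_{X_I}$. The first assertion now follows from Lemma~\ref{lem:dual}(b).

Let $d_I=2$, and let $I$ be not defective. Then $g_{zz}$ is invertible. Solve $g_z=0$ for $z$ as a function of the tensor and of $u$, and let $\hat g$ be the result of substituting this solution into $g$. Locally, $Z$ is given by
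\[
\hat s_i:=u_i\hat g_{u_i}-\frac{d_i}2\,\hat g=0\qquad(i\in I),
\]
and $J$ is a unit times $\det M$, where $M:=(\partial\hat s_i/\partial u_j)$. At our point $M$ has corank one. Its kernel is spanned by $\xi:=(d_j/g_{u_j})_{j\in I}$, and its left kernel by $(1,\dots,1)$. Put
\[
S:=\sum_{i\in I}\hat s_i=\sum_{i\in I}u_i\hat g_{u_i}-\hat g .
\]
At $u=0$, the derivative of $S$ in a direction $\A'\in V$ is $-f_{\A'}(\x^0)$, which is not identically zero. Hence the equations $\hat s_i$ have independent differentials, and $Z$ is smooth at our point.

The direction $\xi$, with $\A$ fixed, is tangent to $Z$. The derivative of $\det M$ in this direction is a nonzero multiple of
\[
(1,\dots,1)\,(D_\xi M)\,\xi=\xi^{\mathsf T}S_{uu}\xi=\xi^{\mathsf T}\hat g_{uu}\xi=\xi^{\mathsf T}\big(g_{uu}-g_{uz}g_{zz}^{-1}g_{zu}\big)\xi .
\]
It remains to see that this number is generically nonzero. We have $f_{\tau(\x^0)}(\x)=\prod_i(\x_i^0\cdot\x_i)^{d_i}$. Up to terms of order two, $\x_i^0\cdot\x_i$ equals $u_i/2$ for $i\in I$ and equals $1$ for $i\notin I$. Since $d_I=2$,
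\[
g_{\tau(\x^0)}=\tfrac14\prod_{i\in I}u_i^{d_i}+\text{terms of order at least three}.
\]
Replacing $\A$ by $\A+t\,\tau(\x^0)$ therefore keeps the point in the same component of $C_I$. It leaves $g_u$, $g_{uz}$ and $g_{zz}$ unchanged there, and it adds $\frac t2\prod_{i\in I}\xi_i^{d_i}$ to the number above. So that number is nonzero in general, and $J$ vanishes to order one.
\end{proof}

\subsection{The Exceptional Set and Its Degree}\label{sec:degree}
The two propositions give the complete list of components of $R$, from which the main theorems follow.

\begin{theorem}[The Exceptional Set]\label{thm:main}
Consider any format with $k\geq3$ and all $n_i\geq2$, and let $\Sigma\subset V$ be the irreducible hypersurface of Proposition~\ref{prop:sigma}.
\begin{enumerate}
\item[(a)] If $\emptyset$ is not defective, the Zariski closure of $D_\R$ in $V$ is $\Sigma$. Otherwise it is $\Sigma\cup X_\emptyset^\vee$, where $X_\emptyset^\vee$ has codimension at least two. In both cases $D_\R$ has real codimension one in $V_\R$.
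\item[(b)] The complex exceptional set is
\[
D_\C=\Sigma\ \cup\bigcup_{d_I=2}X_I^\vee\ \cup\bigcup_{I\text{ defective}}X_I^\vee .
\]
\item[(c)] A general tensor in $\Sigma$ has exactly one degenerate complex singular vector tuple, and this tuple is a fold.
\end{enumerate}
\end{theorem}

\begin{proof}
Real vectors are not isotropic, so $D_\R$ is the image of the set of real points of $R\cap Z^\circ$. Proposition~\ref{prop:sigma}(a) and Lemma~\ref{lem:dual}(b) then give the closure in (a). The set $D_\R$ is semialgebraic, so its dimension is that of its Zariski closure.

The section $J$ is not identically zero on $Z$, since $P\neq0$. Hence $R$ has pure dimension $N-1$. By Lemma~\ref{lem:Z} and Propositions~\ref{prop:sigma} and~\ref{prop:iso}, it is the union of $R_*$ and of the $C_I$ with $d_I=2$ or with $I$ defective. This gives (b). Part (c) follows from this list and Proposition~\ref{prop:sigma}(b),(c).
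\end{proof}

Consequently, any polynomial whose nonvanishing guarantees nondegeneracy of all real singular vector tuples is divisible by the equation of $\Sigma$. When $\emptyset$ is not defective, that equation is itself such a polynomial.

\begin{theorem}[The Degree]\label{thm:degree}
In any format with $k\geq3$ and all $n_i\geq2$, the degree of $\Sigma$ is the coefficient of $h_1^{m_1}\cdots h_p^{m_p}$ in
\begin{equation}\label{eq:degree}
\prod_{j=1}^p(1+h-h_j)^{n_j}\left(\frac{m_1\omega_1+\dots+m_p\omega_p}{\omega_1\cdots\omega_p}-\frac1{(1+h)^{p-1}}\sum_{d_I=2}\ \prod_{i\in I}\frac{2h_i}{\omega_i}\right),
\end{equation}
where $h=\sum_id_ih_i$ and $\omega_i=1+h-2h_i$.
\end{theorem}

\begin{proof}
Work in $\PP(V)\times X$, and let $\zeta$ be the hyperplane class of $\PP(V)$. By Lemma~\ref{lem:Z}, $Z$ is the zero scheme of a regular section of $E\boxtimes\mathcal O(1)$, so that
\[
[Z]=c_m(E)+\zeta\,c_{m-1}(E)+\zeta^2c_{m-2}(E)+\cdots .
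\]
The determinant $J$ is a section of $(\det E\otimes K_X)\boxtimes\mathcal O(m)$. Hence $[R]=(c_1(E)+K_X+m\zeta)[Z]$, and the degree of $\pi_*[R]$ is
\[
\rho:=\int\zeta^{N-2}[R]=\int_X\Big((c_1(E)+K_X)\,c_{m-1}(E)+m\,c_m(E)\Big).
\]
The formula for $c(E)$ and $K_X=-\sum_in_ih_i$ give $c_1(E)+K_X=\sum_im_i(h-2h_i)$. Therefore $\rho=\int_Xc(E)\sum_im_i\omega_i$, which is the contribution of the first term in \eqref{eq:degree}.

On the other hand, $R_*$ has multiplicity one in $R$ and maps birationally onto $\Sigma$. The components of $C_I$ with $I$ defective push forward to zero, whatever their multiplicities are. The remaining components have $d_I=2$ and multiplicity one. By Lemma~\ref{lem:dual}(c),
\[
\rho=\deg\Sigma+\sum_{d_I=2}\delta_I ,
\]
which is the assertion.
\end{proof}

For ordinary tensors, the sum in \eqref{eq:degree} runs over all pairs $I=\{i,j\}$. Some values are listed below.
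\[
\begin{array}{c|ccccc}
\text{format}&2\times2\times2&2\times2\times3&2\times3\times3&3\times3\times3&2\times2\times2\times2\\ \hline
\rho&36&64&188&720&288\\
\sum_{d_I=2}\delta_I&0&16&32&72&48\\
\deg\Sigma&36&48&156&648&240
\end{array}
\]
Thus $D_\C$ is reducible in the last four formats. Its additional hypersurface components do not appear in the closure of $D_\R$.

\subsection{Quantitative Nondegeneracy}\label{sec:quant}
We now ask how close to degenerate a perturbed tensor is likely to be. Give $\Sph$ the metric $\sum_id_i\|\vv_i\|^2$, for which $\tau$ is an isometric immersion. For a singular vector tuple $\x$ of $\A\in V_\R$, let $H(\A,\x)$ be the Hessian operator of $f_\A$ in this metric. Let $\mu(\A,\x)$ be the least absolute value of its eigenvalues. For ordinary tensors $H$ is the usual Riemannian Hessian, and for symmetric tensors it is the usual one divided by $k$.

\begin{theorem}[Perturbed Tensors]\label{thm:quant}
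Let $\A_0\in V_\R$ be arbitrary and $\sigma,\epsilon>0$. Let $\A=\A_0+\sigma\G$, where $\G$ is a standard Gaussian vector in $V_\R$.
\begin{enumerate}
\item[(a)] The probability that $\mu(\A,\x)\leq\epsilon$ for some singular vector tuple $\x$ is at most
\[
(m+1)^{5/2}\,\nu\,(\epsilon/\sigma)^2 .
\]
For all small $\epsilon$ it is at least $c_0\epsilon^2$, where $c_0>0$ depends on the format, $\A_0$ and $\sigma$.
\item[(b)] The probability that $\mu(\A,\x)\leq\epsilon$ for some global maximizer $\x$ of $f_\A$ on $\Sph$ is at most
\[
\big(1+k(n_1+\dots+n_p)\big)(\epsilon/\sigma)^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By scaling, assume $\sigma=1$. We use the Kac--Rice change of variables, which was applied to rank one approximations in \cite{DH-16}. The tensors for which $\x$ is critical form the space $N_\x:=(D\tau(\x)T_\x\Sph)^\perp$. Differentiate the criticality condition along a tangent vector $(\A',\vv)$ of the bundle $\bigsqcup_\x N_\x$. This shows that the component of $\A'$ orthogonal to $N_\x$ is $-D\tau(\x)H\vv$. So the projection of the bundle to $V_\R$ has Jacobian $|\det H|$. If $q$ is the density of $\A$, the area formula gives, for measurable $\Phi\geq0$,
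\begin{equation}\label{eq:area}
\mathbb E\sum_{\x\text{ critical}}\Phi(\A,\x)=\int_\Sph\int_{N_\x}\Phi(\A,\x)\,|\det H(\A,\x)|\,q(\A)\,d\A\,d\x .
\end{equation}
The unit vector $\tau(\x)$ lies in $N_\x$, and $H(\tau(\x),\x)=-\operatorname{Id}$. Write $\A=\A_1+t\,\tau(\x)$ with $t:=\langle\A-\A_0,\tau(\x)\rangle$. For fixed $(\A_1,\x)$, the weight in \eqref{eq:area} is $q(\A_1)|F(t)|$, where
\[
F(t):=\gamma(t)\prod_{j=1}^m(t-\beta_j),\qquad\gamma(t):=e^{-t^2/2},
\]
and $\beta_1\geq\dots\geq\beta_m$ are the eigenvalues of $H(\A_1,\x)$. Also $\mu=\min_j|t-\beta_j|$.

(a) The function $F$ lies in the span of the orthonormal Hermite functions $\eta_0,\dots,\eta_m$. These satisfy $|\eta_j|\leq\pi^{-1/4}\leq 1$ by \cite{I-61}. The identity $\eta_j'=\sqrt{j/2}\,\eta_{j-1}-\sqrt{(j+1)/2}\,\eta_{j+1}$ then gives $|\eta_j'|\leq\sqrt{2j+1}$. Expanding $F$ in the $\eta_j$, we get
\[
\sup|F'|\leq\sum_{j=0}^m\sqrt{2j+1}\int|F|\leq(m+1)^{3/2}\int|F| .
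\]
Since $F(\beta_j)=0$, it follows that
\[
\int_{\mu\leq\epsilon}|F|\leq m\,\epsilon^2\sup|F'|\leq(m+1)^{5/2}\epsilon^2\int|F| .
\]
By \eqref{eq:area}, the expected number of critical points with $\mu\leq\epsilon$ is at most $(m+1)^{5/2}\epsilon^2$ times the expected number of all critical points. Almost surely there are at most $2^p\nu$ critical points. Those with $\mu\leq\epsilon$ come in groups of $2^p$ under sign changes. This proves the upper bound.

By Lemma~\ref{lem:pencil}, there is a real pair $(\A,\x)$ at which $0$ is a simple eigenvalue of $H$. On a small compact neighborhood of the corresponding $(\A_1,\x)$, the function $F$ has a simple zero at which $|F'|$ is bounded below. There $\int_{\mu\leq\epsilon}|F|$ is at least a fixed positive multiple of $\epsilon^2$ for small $\epsilon$. Apply \eqref{eq:area} and divide by $2^p\nu$ to get the lower bound.

(b) Let $\chi(t)$ be $1$ if $\x$ is a global maximizer for $\A_1+t\,\tau(\x)$, and $0$ otherwise. The function $\chi$ is nondecreasing, because $\x$ maximizes $f_{\tau(\x)}$. If $\chi(t)=1$, then $t\geq\beta_1$ and $\mu=t-\beta_1$. On $[\beta_1,\infty)$ we can therefore write $\chi|F|=(t-\beta_1)Q(t)\gamma(t)$, with $Q$ nonnegative and nondecreasing. For $s\geq\beta_1$, the inequality $\gamma''(t)\leq t^2\gamma(t)$ gives
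\[
Q(s)\gamma(s)=Q(s)\int_s^\infty(t-s)\gamma''(t)\,dt\leq\int_s^\infty(t-\beta_1)Q(t)\,t^2\gamma(t)\,dt\leq\int t^2\chi|F|\,dt .
\]
Multiply by $s-\beta_1$ and integrate over $[\beta_1,\beta_1+\epsilon]$. The result is
\[
\int_{\mu\leq\epsilon}\chi|F|\,dt\leq\frac{\epsilon^2}2\int t^2\chi|F|\,dt .
\]
The convex function $\mathcal M(\A):=\max_\Sph f_\A$ is differentiable almost everywhere, and $\tau(\x)$ is a subgradient for every maximizer $\x$. So the maximizers almost surely form a single fiber of $\tau$. All fibers have the same cardinality, and $\mu$ is constant on each. Since $t=f_\G(\x)$, formula \eqref{eq:area} bounds the probability in (b) by
\[
\frac{\epsilon^2}2\,\mathbb E\max_\Sph f_\G^2\leq\frac{\epsilon^2}2\,\mathbb E\big(\mathcal M(\G)^2+\mathcal M(-\G)^2\big)=\epsilon^2\,\mathbb E\,\mathcal M(\G)^2 .
\]

Finally, for $\x,\y\in\Sph$,
\[
\mathbb E\big(f_\G(\x)-f_\G(\y)\big)^2=2-2\prod_i(\x_i\cdot\y_i)^{d_i}\leq\sum_id_i\|\x_i-\y_i\|^2 .
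\]
Compare $f_\G$ with $\sum_i\sqrt{d_i}\,\mathbf g_i\cdot\x_i$, where the $\mathbf g_i$ are independent standard Gaussian vectors. The Sudakov--Fernique inequality \cite[Theorem~7.2.11]{V-18} gives
\[
0\leq\mathbb E\,\mathcal M(\G)\leq\sum_i\sqrt{d_in_i}\leq\Big(k\sum_in_i\Big)^{1/2}.
\]
As $\mathcal M$ is $1$-Lipschitz, its variance is at most $1$ by the Gaussian Poincar\'e inequality. Hence $\mathbb E\,\mathcal M(\G)^2\leq1+k\sum_in_i$.
\end{proof}

A best rank one approximation of $\A$ comes from a global maximizer of $f_\A$ or of $f_{-\A}$. So twice the bound in (b) applies to it, and this bound does not depend on $\A_0$.

\section{Z-Eigenvectors}\label{sec:z}
Let $p=1$, $n_1=n$ and $d_1=k$. The singular vector tuples of a real symmetric tensor are then its \textit{Z-eigenvectors}. The complex tuples are the solutions of $\A\x^{k-1}\wedge\x=\mathbf 0$ in $\PP^{n-1}$, which we call \textit{E-eigenvectors}. Here $\A\x^{k-1}$ denotes the contraction of the last $k-1$ slots of $\A$ with $\x$. We have $\nu=((k-1)^n-1)/(k-2)$ \cite{CS-13}.

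By \cite[Theorem~4.1 and Corollary~4.2]{ASS-17}, there is an irreducible homogeneous polynomial of degree $n(n-1)(k-1)^{n-1}$ on $\otimes^k\C^n$, the \textit{eigendiscriminant}, that vanishes exactly when the E-eigenvectors do not consist of $\nu$ distinct points. Irreducibility need not survive restriction to a linear subspace. For symmetric tensors it does.

\begin{corollary}[Degenerate Z-Eigenvectors]\label{cor:z}
Let $n\geq2$ and $k\geq3$. The Zariski closure of the real symmetric tensors with a degenerate Z-eigenvector is an irreducible hypersurface of degree $n(n-1)(k-1)^{n-1}$. It equals the set of complex symmetric tensors with a degenerate E-eigenvector. The restriction of the eigendiscriminant to symmetric tensors is irreducible and defines this hypersurface.
\end{corollary}

\begin{proof}
No set $I$ is defective, and none has $d_I=2$. So Theorem~\ref{thm:main} shows that both sets equal $\Sigma$. Formula \eqref{eq:degree} reduces to $(n-1)(1+(k-1)h_1)^n$, whose coefficient of $h_1^{n-1}$ is the stated degree. The section $s_\A$ has exactly $\nu$ distinct zeros if and only if all its zeros are nondegenerate. Hence the restricted eigendiscriminant vanishes exactly on $\Sigma$, and it is a power of the equation of $\Sigma$. The two degrees agree, so the exponent is one.
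\end{proof}

The hypothesis $k\geq3$ is needed. Real symmetric matrices with a degenerate eigenvector are those with a repeated eigenvalue, and they form a set of codimension two.

\section{Eigenvalues and Eigenvectors}\label{sec:eigen}
We turn to the remaining notion treated in \cite{H-21}. Put $r:=k-1\geq2$ and $\x^{[r]}:=(x_1^r,\dots,x_n^r)^{\mathsf T}$.

\begin{definition}[Degenerate Eigenvectors]
A nonzero $\x\in\C^n$ is an eigenvector of $\A\in\otimes^k\C^n$, with eigenvalue $\lambda$, if $\A\x^{r}-\lambda\x^{[r]}=\mathbf 0$. It is degenerate if the Jacobian matrix of this system with respect to $\x$ has rank at most $n-2$.
\end{definition}

By Euler's identity the rank is always at most $n-1$, so this is the negation of nondegeneracy as defined in \cite{H-21}. It is a different condition from the collision of two eigenvectors, which is studied in \cite{ASS-17}.

\begin{theorem}[The Exceptional Set for Eigenvectors]\label{thm:eigen}
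Let $n\geq2$ and $k\geq3$. The tensors in $\otimes^k\C^n$ that have a degenerate eigenvector form an irreducible closed subvariety of codimension two. Its degree is
\[
(k-2)(k-1)^{n-3}\left[n^2\binom n2(k-1)+\binom n3\left(\binom n2(k-2)-n\right)\right].
\]
\end{theorem}

\begin{proof}
Let $U$ be the space of $n$-tuples $\psi$ of forms of degree $r$ in $n$ variables. The map $\A\mapsto\A\x^r$ is a linear surjection onto $U$, so it suffices to study the corresponding set $D\subset U$.

Let $\operatorname{Fl}$ be the variety of flags $\C\x\subset\Pi\subset\C^n$ with $\dim\Pi=2$. It has dimension $2n-3$. Write $F:=\psi-\lambda\x^{[r]}$, and let $DF(\x)$ be its Jacobian matrix. Define
\[
\Gamma:=\{(\psi,\lambda,\C\x\subset\Pi)\in(U\oplus\C)\times\operatorname{Fl}\mid DF(\x)|_\Pi=0\}.
\]
By Euler's identity $F(\x)=\mathbf 0$ on $\Gamma$, so $D$ is the image of $\Gamma$ in $U$. The Jacobian matrix of $\psi$ at $\x$ can be prescribed freely. Hence $\Gamma$ is a vector subbundle of corank $2n$, and it is smooth and irreducible of dimension $\dim U-2$. On $\Gamma$, the equation $\psi=0$ forces $\lambda=0$. So the projectivized bundle $\PP(\Gamma)$ maps to $\PP(U)$ by a morphism, and $D$ is closed and irreducible.

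We show that a general $\psi\in D$ has a single preimage. By generic smoothness, we may assume that $D$ is smooth at $\psi$ and that the differential of $\Gamma\to D$ is surjective at every preimage. Let $\mathcal N$ be the annihilator of $T_\psi D$ in $U^*$. We identify $U^*$ with the tensor product of $\C^n$ and the $r$th symmetric power of $\C^n$, so that $\w\otimes\x^r$ is the functional $\psi'\mapsto\w\cdot\psi'(\x)$. Take a preimage $(\psi,\lambda,\C\x\subset\Pi)$.

First, $T_\psi D$ contains every $\psi'$ with $D\psi'(\x)|_\Pi=0$. Therefore
\begin{equation}\label{eq:conormal}
\mathcal N\subseteq\C^n\otimes\x^{r-1}\Pi .
\end{equation}
Second, differentiating $F(\x)=\mathbf 0$ along $\Gamma$ gives $\psi'(\x)-\lambda'\x^{[r]}+DF(\x)\x'=\mathbf 0$. Since $DF(\x)$ has rank at most $n-2$, some $\w\neq\mathbf 0$ annihilates both its image and $\x^{[r]}$. Then $\w\otimes\x^r\in\mathcal N$.

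Now let another preimage have eigenvector $\tilde\x$. By the second observation, $\mathcal N$ contains some $\tilde\w\otimes\tilde\x^r\neq0$. By \eqref{eq:conormal}, $\x^{r-1}$ divides $\tilde\x^r$ in the symmetric algebra. As $r\geq2$, the vectors $\x$ and $\tilde\x$ are proportional, and then the eigenvalues agree too. At a general point of $\Gamma$ the kernel of $DF(\x)$ is exactly $\Pi$. So the preimage of a general $\psi$ is unique. Thus $\Gamma\to D$ is birational and $D$ has codimension two.

Let $a:=c_1((\C\x)^*)$ and $b:=c_1((\Pi/\C\x)^*)$ on $\operatorname{Fl}$. The restrictions $DF(\x)|_\Pi$ take values in the bundle $W:=(\Pi^*\otimes\mathcal O(r-1))^{\oplus n}$, with
\[
c(W)=(1+ra)^n\big(1+(r-1)a+b\big)^n .
\]
The variety $\PP(\Gamma)$ is the zero scheme of a regular section of $W\boxtimes\mathcal O(1)$ on $\operatorname{Fl}\times\PP(U\oplus\C)$. The hyperplane class of $\PP(U)$ pulls back to that of $\PP(U\oplus\C)$. Hence $\deg D=\int_{\operatorname{Fl}}c_{2n-3}(W)$. We have $a^n=b^n=0$, $\int a^{n-1}b^{n-2}=1$ and $\int a^{n-2}b^{n-1}=-1$. It follows that
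\begin{align*}
\deg D={}&\binom n2\left[nr^{n-1}+2\binom n2(r-1)r^{n-2}+\binom n3(r-1)^2r^{n-3}\right]\\
&-n\left[\binom n2r^{n-2}+\binom n3(r-1)r^{n-3}\right].
\end{align*}
Substituting $r=k-1$ and collecting terms gives the stated formula.
\end{proof}

The degree is $4(k-2)$ for $n=2$ and $6(k-2)(5k-6)$ for $n=3$. Since the codimension is two, a general line in $\otimes^k\C^n$ contains no tensor with a degenerate eigenvector. In contrast, a general line in $V$ contains exactly $\deg\Sigma$ tensors of $\Sigma$.

\section{Conclusions}\label{sec:final}
For order at least three, we have found the smallest algebraic sets that can serve as exceptional sets in the genericity theorems of \cite{H-21}. For singular vector tuples and Z-eigenvectors of real tensors, the codimension one part is a single irreducible hypersurface of known degree, and Gaussian perturbations give explicit lower bounds for the Hessians with high probability. For eigenvectors of complex tensors, the exceptional set has codimension two.

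Some questions remain. We have not decided which of the lower dimensional varieties $X_I^\vee$ in Theorem~\ref{thm:main} are contained in the other members of the union. We also do not have a determinantal formula for the equation of $\Sigma$. Theorem~\ref{thm:degree} gives the degree that such a formula must have.

\begin{thebibliography}{99}
\bibitem{A-20}
Abo H. On the discriminant locus of a rank $n-1$ vector bundle on $\mathbb P^{n-1}$. Port Math, 2020, 77: 299--343.

\bibitem{ALS-22}
Abo H, Lazarsfeld R, Smith GG. Ramification and discriminants of vector bundles and a quick proof of Bogomolov's theorem. Rend Istit Mat Univ Trieste, 2022, 54.

\bibitem{ASS-17}
Abo H, Seigal A, Sturmfels B. Eigenconfigurations of tensors. Contemp Math, 2017, 685: 1--25. arXiv: 1505.05729.

\bibitem{CS-13}
Cartwright D, Sturmfels B. The number of eigenvalues of a tensor. Linear Algebra Appl, 2013, 438: 942--952.

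\bibitem{CT-00}
Catanese F, Trifogli C. Focal loci of algebraic varieties I. Comm Algebra, 2000, 28: 6017--6057.

\bibitem{DH-16}
Draisma J, Horobe\c{t} E. The average number of critical rank-one approximations to a tensor. Linear Multilinear A, 2016, 64: 2498--2518.

\bibitem{DHOST-16}
Draisma J, Horobe\c{t} E, Ottaviani G, Sturmfels B, Thomas RR. The Euclidean distance degree of an algebraic variety. Found Comput Math, 2016, 16: 99--149.

\bibitem{FO-14}
Friedland S, Ottaviani G. The number of singular vector tuples and uniqueness of best rank-one approximation of tensors. Found Comput Math, 2014, 14: 1209--1242.

\bibitem{GKZ-94}
Gelfand IM, Kapranov MM, Zelevinsky AV. Discriminants, Resultants and Multidimensional Determinants. Birkh\"auser, Boston, 1994.

\bibitem{H-21}
Hu S. Nondegeneracy of eigenvectors and singular vector tuples of tensors. arXiv: 2104.05900.

\bibitem{HL-18}
Hu S, Li G. Convergence rate analysis for the higher order power method in best rank one approximations of tensors. Numer Math, 2018, 140: 993--1031.

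\bibitem{I-61}
Indritz J. An inequality for Hermite polynomials. Proc Amer Math Soc, 1961, 12: 981--983.

\bibitem{KMP-26}
Kozhasov K, Mourrain B, Parusi\'nski A. On the distance to discriminants and osculating varieties. arXiv: 2610.06538.

\bibitem{L-05}
Lim LH. Singular values and eigenvalues of tensors: a variational approach. In: Proceedings of the 1st IEEE International Workshop on Computational Advances in Multi-Sensor Adaptive Processing, 2005, 129--132.

\bibitem{Q-05}
Qi L. Eigenvalues of a real supersymmetric tensor. J Symb Comput, 2005, 40: 1302--1324.

\bibitem{S-21}
Sodomaco L. On the product of the singular values of a binary tensor. arXiv: 1906.05181.

\bibitem{V-18}
Vershynin R. High-Dimensional Probability. Cambridge University Press, Cambridge, 2018.
\end{thebibliography}
\end{document}
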